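# Multi-Task Uniform Stability and the Limits of Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task uniform stability (Zhang 2015) limits how much the loss of an algorithm can move when one example is changed in every task. We determine how much this notion can certify when $m$ tasks, with $n$ examples each, share one distribution. For every problem whose family of distributions contains their empirical distributions, the certified gain over the best single-task learner is $O(\min\{n,\ln m/\ln\ln m\})$. A linear classifier attains this order. For regularized algorithms the gain is at most 3, whatever the regularizer, provided that the distributions can be diluted with uninformative examples. We also find how many tasks stable classification needs on $d$ orthonormal inputs. For small constant accuracy and stability, $d\ge n^2$, and $n$ at least a large multiple of $\ln d$, the number is $d^{\Theta(1)}$ without label noise and $d^{\Theta(\ln d)}$ with it. Finally, we give a counterexample to the stability bound claimed for the squared trace norm.

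## Introduction

A basic benefit of learning related tasks together is that their samples can be pooled. If $m$ tasks have the same distribution, a learner has $mn$ examples instead of $n$, and its excess risk typically falls by a factor between $\sqrt m$ and $m$. Standard models of relatedness, such as task graphs, low rank and shared sparsity, all contain this case.

Zhang (2015) extended the uniform stability of Bousquet and Elisseeff (2002) to multi-task algorithms by perturbing all tasks at once. He stated a generalization bound in terms of the resulting coefficient $\tau$, estimated $\tau$ for several regularizers, and proposed using it to decide when multi-task learning helps. Single-task stability bounds have since been sharpened to their optimal order (Nguyen-Cung and Nguyen 2026; Dewasurendra 2026). One might hope that sharper bounds, better estimates of $\tau$, or better algorithms would let this approach recover the benefit of pooling.

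In this paper we find the limit of such improvements. Let $\varepsilon$ be the excess risk per task on identical tasks, and let $\gamma=2\tau/m$ be the stability per task. Let $\varepsilon_n^*$ be the minimax excess risk for one task with $n$ examples. Our results are the following.

1. If the family of distributions contains their empirical distributions, then every algorithm satisfies $\varepsilon_n^*\le\varepsilon+C(m,n)\gamma$. For the replacement form of the definition, the best possible factor is $C(m,n)=(1+o(1))\min\{n,\ln m/\ln\ln m\}$ as $m\to\infty$ (Theorems 1 and 2).
2. For noise-free classification on $d$ orthonormal inputs, we determine the optimal $\gamma$ up to an absolute constant whenever $\varepsilon\le1/8$ and $mn\ge d/\varepsilon$ (Theorem 3). With label noise, $d\ge n^2$ and small $\varepsilon,\gamma$, the conditions $n\gtrsim\ln d/(\varepsilon\gamma)$ and $\ln m\gtrsim\ln^2d/(\varepsilon\gamma)$ are necessary and sufficient (Theorem 4).
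3. If distributions can be diluted, then every regularized empirical risk minimizer satisfies $\varepsilon_n^*\le3(\varepsilon+\gamma)$ (Theorem 5).
4. The squared trace norm alone does not give stability, contrary to Theorem 7 and Remark 10 of Zhang (2015) (Theorem 6).

## Stability and Accuracy of Multi-Task Algorithms

A *problem* consists of an example space $\mathcal Z$, a set $\mathcal F$ of predictors, a benchmark class $\mathcal H\subseteq\mathcal F$, a loss $l:\mathcal F\times\mathcal Z\to[0,\infty)$, and a family $\mathcal P$ of distributions. We write
$$R_D(f)=\mathbb E_{z\sim D}\,l(f,z),\qquad R_D^*=\inf_{h\in\mathcal H}R_D(h).$$
The single-task minimax excess risk $\varepsilon_N^*$ is the infimum of $\sup_{D\in\mathcal P}(\mathbb E R_D(f)-R_D^*)$ over randomized learners that choose $f\in\mathcal F$ from $N$ examples. We assume that all maps are measurable and all expected losses are finite.

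A training set $\mathcal S=(z_j^i)$ is an $m\times n$ array with one row per task and columns $\mathbf z_1,\dots,\mathbf z_n$. An algorithm returns $\mathcal A_{\mathcal S}\in\mathcal F^m$. For $\mathbf f\in\mathcal F^m$ and $\mathbf z\in\mathcal Z^m$, put
$$L(\mathbf f,\mathbf z)=\frac1m\sum_i l(f_i,z^i),\qquad R_{\mathcal S}(\mathbf f)=\frac1n\sum_jL(\mathbf f,\mathbf z_j),\qquad R_D(\mathbf f)=\frac1m\sum_iR_D(f_i).$$
Losses of a randomized algorithm are averaged over its randomness. Let $\rho(\mathcal S,\mathcal S')$ be the largest Hamming distance between corresponding rows.

**Definition 1.** *An algorithm is $\gamma$-stable if, for all $\mathcal S,\mathcal S',\mathbf z$,*
$$|L(\mathcal A_{\mathcal S},\mathbf z)-L(\mathcal A_{\mathcal S'},\mathbf z)|\le\gamma\,\rho(\mathcal S,\mathcal S').$$
*It is $\varepsilon$-accurate, for $\varepsilon\ge0$, if $\mathbb E R_D(\mathcal A_{\mathcal S})\le R_D^*+\varepsilon$ whenever all $mn$ examples are drawn independently from one $D\in\mathcal P$.*

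Zhang's coefficient $\tau$ bounds the change in $mL$ when one example is removed from each row. As in his applications, we take it to be uniform over training sets and test points. Two arrays at distance 1 coincide after suitable removals, so his condition implies $\gamma$-stability with $\gamma=2\tau/m$. Conversely, the $\gamma$-stable algorithms that we construct satisfy his condition with $\tau\le m\gamma$. Our results therefore hold for $\tau/m$ up to a factor of 2.

**Definition 2.** *A problem is hereditary if the empirical distribution of a finite sample from any $D\in\mathcal P$ almost surely lies in $\mathcal P$. It is dilutable if there is a distribution $D_0$, with $R_{D_0}$ constant on $\mathcal F$, such that $tD+(1-t)D_0\in\mathcal P$ for all $D\in\mathcal P$ and $t\in(0,1]$.*

Distribution-free agnostic learning and realizable learning are both hereditary. For linear predictors without an offset, a point mass at $\mathbf x=\mathbf 0$ has constant risk and can serve as $D_0$. Dilution multiplies every excess risk by $t$.

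We use the following standard fact (Bousquet and Elisseeff 2002).

**Lemma 1.** *Let $Z,Z_1,\dots,Z_N$ be i.i.d., and let $T=(Z_1,\dots,Z_N)$. If replacing one entry of $T$ changes $\phi(T,z)$ by at most $\beta$ for every $z$, then*
$$\mathbb E\,\phi(T,Z)\le\mathbb E\,\frac1N\sum_a\phi(T,Z_a)+\beta.$$

*Proof.* Exchanging $Z$ and $Z_a$ gives $\mathbb E\phi(T,Z)=\mathbb E\phi(T',Z_a)$, where $T'$ has $Z$ in position $a$. Apply the hypothesis and average over $a$. ∎

In particular, suppose that the columns of $\mathcal S$ are i.i.d. and every entry has law $D$. Whatever the dependence within a column, a $\gamma$-stable algorithm satisfies
$$\mathbb E R_D(\mathcal A_{\mathcal S})\le\mathbb E R_{\mathcal S}(\mathcal A_{\mathcal S})+\gamma.\tag{1}$$

**Remark 1.** For confidence parameter $\delta\le1/2$, the stability terms in Theorem 2 of Zhang (2015) add up to at least $4\tau$. Divided by $m$, any bound with this property is at least $R_{\mathcal S}(\mathcal A_{\mathcal S})+2\gamma$. By (1), its expectation exceeds $R_D^*$ by at least the true excess risk plus $\gamma$. We therefore call $\varepsilon_n^*/(\varepsilon+\gamma)$ the *certified gain*. This measure charges nothing for the sampling term of the bound.

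## Lower Bound for General Multi-Task Algorithms

Let $M(q)$ be the maximum of $m$ independent $\mathrm{Bin}(n,q)$ variables. Let $K(q)=\mathbb EM(q)$, and let $k(q)$ be the largest integer $k$ with $\Pr(M(q)\ge k)\ge1/2$. Write $\Lambda_m=\ln m/\ln\ln m$.

**Theorem 1.** *If a hereditary problem has an $\varepsilon$-accurate, $\gamma$-stable algorithm, then for every $N\ge1$,*
$$\varepsilon_N^*\le\varepsilon+\gamma K(1/N).$$
*If the problem is also dilutable, then $\varepsilon_N^*\le\varepsilon/t+\gamma K(t/N)$ for every $t\in(0,1]$.*

*Proof.* We build a single-task learner, taking $t=1$ for the first claim. Given $T=(Z_1,\dots,Z_N)\sim D^N$, fill the entries of an $m\times n$ array $\mathcal S$ independently. For each $a$, an entry copies $Z_a$ with probability $t/N$. With the remaining probability $1-t$ it is drawn from $D_0$. The learner returns a uniformly random component of $\mathcal A_{\mathcal S}$. Let $\phi(T,z)$ be its expected loss at $z$ given $T$.

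Let $\hat D$ be the empirical distribution of $T$. Given $T$, the entries are i.i.d. from $t\hat D+(1-t)D_0\in\mathcal P$. Accuracy gives
$$\frac1N\sum_a\phi(T,Z_a)\le R_{\hat D}^*+\frac\varepsilon t.$$
Also $\mathbb ER_{\hat D}^*\le\inf_{h\in\mathcal H}\mathbb ER_{\hat D}(h)=R_D^*$.

Now replace $Z_a$ and keep all other random choices. Only the entries that copy position $a$ can change. Their numbers in the $m$ rows are independent $\mathrm{Bin}(n,t/N)$ variables, so $\phi$ changes by at most $\gamma K(t/N)$. Lemma 1 completes the proof. ∎

**Remark 2.** The algorithm may know that the tasks are identical. Hence the theorem constrains every guarantee that is uniform over a model of relatedness containing identical tasks. It limits the benefit of pooling. It does not say that tasks with different distributions cannot supply each other with complementary information.

To show that the factor $K$ is necessary, we need two lemmas.

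**Lemma 2.** *Let $a,b,j$ be positive integers.*

*(a) $\Pr(M(q)\ge a+b)\le\Pr(M(q)\ge a)\Pr(M(q)\ge b)$, and $K(q)\le2k(q)+1$.*

*(b) If $jq\le1$, then $K(jq)\le jK(q)$ and $\Pr(M(jq)<k(q))\le2^{-j}$.*

*(c) $\Pr(M(q)\ge j)\le m(nq)^j/j!$. If $q\le1/2$, $j\le n$ and $m\ge e^{2nq}(j/(nq))^j$, then $k(q)\ge j$.*

*Proof.* (a) Reveal the trials column by column. When some row first reaches $a$ successes, no row has more. To reach $a+b$, some row must gain $b$ successes in the remaining columns, which are independent of the past. This proves the first claim. With $k=k(q)$, it gives $\Pr(M(q)\ge j(k+1))\le2^{-j}$. Summing tails yields $K(q)\le k+(k+1)\sum_{j\ge1}2^{-j}$.

(b) Split the successes into $j$ types of probability $q$ each, and let $M_1,\dots,M_j$ be the maximal row counts of the types. Then $\max_sM_s\le M(jq)\le\sum_sM_s$, which gives the first claim. Multinomial counts satisfy $\Pr(N_s<k\text{ for all }s\le j)\le\prod_s\Pr(N_s<k)$ (Mallows 1968). Multiplying over the rows gives $\Pr(\max_sM_s<k)\le\Pr(M(q)<k)^j\le2^{-j}$.

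(c) The first claim is a union bound. For the second, a given row has exactly $j$ successes with probability at least $\binom njq^j(1-q)^n\ge(nq/j)^je^{-2nq}\ge1/m$. So some row does with probability at least $1-1/e$. ∎

Suppose that $k=k(q)\ge1$, and let $c_i(z)$ count the occurrences of $z$ in row $i$. The *maximum-count rule* is
$$f_{\mathcal S}(z)=\min\Big\{1,\ \frac1k\max_ic_i(z)\Big\}.\tag{2}$$

**Lemma 3.** *Replacing or removing at most one example per row changes $f_{\mathcal S}(z)$ by at most $1/k$. If the entries are i.i.d. and $z$ has probability $p$, then $p\,\mathbb E[1-f_{\mathcal S}(z)]\le q$.*

*Proof.* Each count changes by at most 1, which gives the first claim. For the second, let $j=\lfloor p/q\rfloor$. By Lemma 2(b), and trivially if $j=0$,
$$p\,\mathbb E[1-f_{\mathcal S}(z)]\le p\Pr(M(p)<k)\le(j+1)q\,2^{-j}\le q.\qquad∎$$

**Theorem 2.** *Let $C(m,n)$ be the least constant such that $\varepsilon_n^*\le\varepsilon+C(m,n)\gamma$ for all hereditary problems and all $\varepsilon$-accurate, $\gamma$-stable algorithms. As $m\to\infty$, uniformly in $n$,*
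$$C(m,n)=(1+o(1))\min\{n,\Lambda_m\}.$$

*Proof.* Let $j_0$ be the least integer with $j_0!\ge m$. Stirling's formula gives $j_0=(1+o(1))\Lambda_m$. By Theorem 1 and Lemma 2(c),
$$C(m,n)\le K(1/n)\le j_0+\sum_{j>j_0}\frac m{j!}\le j_0+1.$$
Also $K(1/n)\le n$.

For the lower bound, take $m$ large and put
$$r=\lfloor\sqrt{\ln\ln m}\rfloor,\qquad s=nr,\qquad q=\frac1{nr^2},\qquad j=\min\{n,\lfloor\Lambda_m\rfloor-1\}.$$
Since $jr^2\le\ln m$, we have $e^{2nq}(j/(nq))^j\le e(\ln m)^{\Lambda_m-1}\le m$. Hence $k(q)\ge j$.

Let $\mathcal Z$ have $ms$ points, and let $\mathcal P$ contain all distributions on it. Let $\mathcal F$ consist of the functions $\mathcal Z\to[0,1]$ with at most $mn$ nonzero values. Let $\mathcal H$ consist of the indicators of sets of size at most $s$. The loss is $l(f,z)=1-f(z)$.

Use rule (2) for every task. This algorithm is $(1/j)$-stable. For any set $H$ of size at most $s$, Lemma 3 gives
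$$\mathbb ER_D(f_{\mathcal S})-R_D(\mathbf 1_H)\le\sum_{z\in H}D(z)\,\mathbb E[1-f_{\mathcal S}(z)]\le sq=\frac1r.$$
So it is $(1/r)$-accurate.

Now let $D$ be uniform on a uniformly random set $H$ of size $s$, so that $R_D^*=0$. Given a single-task sample with $u\le n$ distinct points, each unseen point lies in $H$ with probability $(s-u)/(ms-u)\le1/m$. The output $f$ of any single-task learner therefore satisfies
$$\mathbb E\sum_zD(z)f(z)\le\frac1s\Big(n+\frac{mn}m\Big)=\frac2r.$$
Thus $\varepsilon_n^*\ge1-2/r$, and $C(m,n)\ge(1-3/r)j$. ∎

## Applications to Linear Classification

Let the inputs be $\mathbf 0$ and the standard basis vectors $\mathbf e_1,\dots,\mathbf e_d$, with $d\ge2$ and labels $\pm1$. Take $\mathcal F=\mathcal H=\mathbb R^d$ and the hinge loss $l(\mathbf w,(\mathbf x,y))=(1-y\mathbf w^T\mathbf x)_+$.

### Learning without Label Noise

Here $\mathcal P$ consists of the distributions under which each $\mathbf e_a$ occurs with at most one label. This problem is hereditary and dilutable.

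**Theorem 3.** *Let $0<\varepsilon\le1/8$ and $q=\varepsilon/d$. Every $\varepsilon$-accurate, $\gamma$-stable algorithm has*
$$\gamma\ge\frac1{64K(q)}.$$
*If $k(q)\ge1$, which holds when $mn\ge d/\varepsilon$, then some $\varepsilon$-accurate algorithm is $\gamma$-stable with*
$$\gamma=\frac2{k(q)}\le\frac6{K(q)}.$$

*Proof.* Let the input be uniform on $\mathbf e_1,\dots,\mathbf e_d$, and assign each of these points an independent uniform label. At an unseen point, any learner has expected hinge loss at least 1. Hence
$$\varepsilon_N^*\ge(1-1/d)^N.\tag{3}$$
Theorem 1 with $N=d$ and $t=8\varepsilon$ gives $1/4\le1/8+\gamma K(8q)$. The lower bound follows from Lemma 2(b).

For the upper bound, use rule (2) and give every task the vector with coordinates
$$w_a=f_{\mathcal S}(\mathbf e_a,+1)-f_{\mathcal S}(\mathbf e_a,-1).$$
By Lemma 3, this is $(2/k(q))$-stable, and each coordinate contributes at most $q$ to the expected excess risk. Lemma 2(a) gives $K(q)\le3k(q)$. Finally, $mnq\ge1$ implies $\Pr(M(q)\ge1)\ge1-1/e$. ∎

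**Corollary 1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) Suppose that $0<\varepsilon\le1/8$, $3/n\le\gamma\le c$ and $n\varepsilon\gamma\le cd$. The least number of tasks for which an $\varepsilon$-accurate, $\gamma$-stable algorithm exists is*
$$m=\Big(\frac d{n\varepsilon\gamma}\Big)^{\Theta(1/\gamma)}.$$

*(b) For all sufficiently large $m$, all $n$, and $d=2n$, some algorithm has certified gain at least $c\min\{n,\Lambda_m\}$.*

*Proof.* Write $\lambda=n\varepsilon/d$ and $k=k(\varepsilon/d)$.

(a) Suppose that an algorithm exists and $c\le1/128$. Theorem 3 and Lemma 2(a) give $k\ge1/(256\gamma)$. Lemma 2(c) gives $1/2\le m(e\lambda/k)^k$. For small $c$, these imply $2m\ge(256e\lambda\gamma)^{-1/(256\gamma)}$, which is of the stated form.

Conversely, let $j=\lceil2/\gamma\rceil\le n$. If $m\ge e^{2\lambda}(j/\lambda)^j$, then $k\ge j$ and Theorem 3 applies. This threshold is also of the stated form, because $\lambda\le c/\gamma$.

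(b) Take $\varepsilon=1/\ln m$ and $j=\min\{n,\lfloor\Lambda_m/3\rfloor\}$. Then $\lambda=1/(2\ln m)$, and for large $m$,
$$e^{2\lambda}(j/\lambda)^j\le e(\ln m)^{2j}\le em^{2/3}\le m.$$
So $k\ge j$, and Theorem 3 gives $\varepsilon+\gamma\le3/j$. By (3), $\varepsilon_n^*\ge1/2$. ∎

**Remark 3.** By Theorem 2 and Corollary 1(b), the largest certified gain over hereditary problems is $\Theta(\min\{n,\ln m/\ln\ln m\})$.

### Learning with Label Noise

Now let $\mathcal P$ contain all distributions on the same examples. The learner must compare two frequencies, whereas before it only had to detect one.

**Theorem 4.** *Let $d\ge\max\{n^2,16\}$ and $0<\varepsilon,\gamma\le1/40$. If an $\varepsilon$-accurate, $\gamma$-stable algorithm exists, then*
$$n\ge\frac{\ln d}{192\,\varepsilon\gamma}\qquad\text{and}\qquad\ln m\ge\frac{\ln^2d}{768\,\varepsilon\gamma}.$$
*Conversely, one exists if*
$$n\ge\frac{70\ln d}{\varepsilon\gamma}\qquad\text{and}\qquad\ln m\ge\frac{400\ln^2d}{\varepsilon\gamma}.$$

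*Proof.* Let $p_a^\pm=D(\mathbf e_a,\pm1)$, $\delta_a=p_a^+-p_a^-$ and $l_a^\pm=l(\mathbf w,(\mathbf e_a,\pm1))$. Coordinate $a$ contributes
$$\tfrac12(p_a^++p_a^-)(l_a^++l_a^-)-\tfrac12\delta_a(l_a^--l_a^+)$$
to the risk, and its minimum contribution is $p_a^++p_a^--|\delta_a|$. Since $l_a^++l_a^-\ge2$,
$$R_D(\mathbf w)-R_D^*\ge\sum_a\Big(|\delta_a|-\tfrac12\delta_a(l_a^--l_a^+)\Big).\tag{4}$$
For $\mathbf w\in[-1,1]^d$, equality holds and $(l_a^--l_a^+)/2=w_a$.

*Necessity.* Let $F_a(\mathcal S)$ be the average of $(l_a^--l_a^+)/2$ over the $m$ output vectors. It is $\gamma$-Lipschitz with respect to $\rho$. Put $\theta=8\varepsilon$. For $\sigma\in\{\pm1\}^d$, define $D_\sigma$ by
$$p_a^-=\frac1{4d},\qquad p_a^+=\frac{1+\sigma_a\theta}{4d},$$
with the remaining mass on $(\mathbf 0,1)$. Accuracy and (4) give $\frac1d\sum_a\sigma_a\mathbb E_\sigma F_a\ge1/2$. Average this over $\sigma$, as in Assouad's method. We obtain an index $a$ and vectors $\sigma,\sigma'$, differing only in that $\sigma_a=-1$ and $\sigma'_a=1$, such that
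$$\mathbb E_{\sigma'}F_a-\mathbb E_\sigma F_a\ge1.\tag{5}$$

We couple the two training sets row by row, independently across rows. The set $B=\{(\mathbf 0,1),(\mathbf e_a,+1)\}$ has the same mass, at least $1/4$, under both distributions, and the distributions agree outside $B$. Use identical positions and values for all examples outside $B$.

Suppose that $n'\le n$ positions remain in a row. The numbers $X,X'$ of copies of $(\mathbf e_a,+1)$ must have laws $\mathrm{Bin}(n',p)$ and $\mathrm{Bin}(n',p')$, where
$$1\le\frac{p'}p=\frac{1+\theta}{1-\theta}\le e^{3\theta},\qquad np'\le\frac{2n}d\le d^{-1/4}.$$
Write $G(j)=\Pr(X\ge j)$ and $G'(j)=\Pr(X'\ge j)$. Keeping each success of $X'$ with probability $p/p'$ shows that $G(j)\ge(p/p')^jG'(j)$. Parts (a) and (c) of Lemma 2, applied to one row, then give
$$G'(j+r)\le G'(r)G'(j)\le d^{-r/4}e^{3\theta j}G(j).$$
Hence $G'(j+r_j)\le G(j)$ for $j\ge1$ and $r_j=\lceil12\theta j/\ln d\rceil$.

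Generate both counts from one uniform variable $\xi$, so that $X\ge j$ exactly when $\xi\le G(j)$, and likewise for $X'$. Then $X\le X'$. For $j=X+1$ we have $\xi>G(j)\ge G'(j+r_j)$, so
$$X'-X\le r_{X+1}\le1+\frac{96\varepsilon(X+1)}{\ln d}\le2+\frac{96\varepsilon X}{\ln d}.$$
Place the copies along a common uniformly random ordering of the $n'$ positions. The two rows then have the correct laws and differ in $X'-X$ positions.

Unconditionally, the counts $X$ of the $m$ rows are independent binomials with success probability at most $1/d$. By (5),
$$\frac1\gamma\le\mathbb E\rho(\mathcal S,\mathcal S')\le2+\frac{96\varepsilon K(1/d)}{\ln d}.$$
Thus $K(1/d)\ge\ln d/(192\varepsilon\gamma)\ge4$. The bound on $n$ follows from $K(1/d)\le n$.

Lemma 2(c) gives $\Pr(M(1/d)\ge j)\le md^{-j/2}$. Summing tails yields $K(1/d)\le2\ln m/\ln d+2$. Therefore $\ln m\ge\frac14K(1/d)\ln d$, which is the bound on $m$.

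*Sufficiency.* Put
$$r=\lceil4/\gamma\rceil,\qquad\nu=r\big(1+\lceil16\ln d/\varepsilon\rceil\big)\le\frac{65\ln d}{\varepsilon\gamma}.$$
The hypotheses give $\nu<n\le d$, $d\ge8/\varepsilon$ and $m\ge d^{6\nu+3}$.

Choose $\nu$ positions uniformly without replacement in each row, independently across rows, and ignore the other examples. Fix a coordinate $a$. Let $U_1\ge\dots\ge U_m$ be the sorted row counts of $(\mathbf e_a,+1)$. Let $V_1\ge\dots\ge V_m$ be the separately sorted row counts of $(\mathbf e_a,-1)$. With $\psi(u)=\min\{1,u_+/r\}$, give every task the coordinate
$$w_a=\psi\big(\max_i(U_i-V_i)\big)-\psi\big(\max_i(V_i-U_i)\big)\in[-1,1].$$
Changing one example per row moves every sorted count by at most 1. It therefore moves $w_a$ by at most $4/r\le\gamma$, which proves stability.

For accuracy, let $P=\max\{p_a^+,p_a^-\}$ and $Q=\min\{p_a^+,p_a^-\}$. Call $a$ *clear* if $P\ge d^{-2}$ and $Q\le e^{-\varepsilon/4}P$. Any other coordinate has $|\delta_a|\le d^{-2}+\varepsilon P/4$. By the equality case of (4), these other coordinates contribute at most $2/d+\varepsilon/2$ to the excess risk in total.

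Let $a$ be clear, and assume by symmetry that $P=p_a^+$. Write $G_p(j)=\Pr(\mathrm{Bin}(\nu,p)\ge j)$. We have $P-Q\ge\varepsilon P/8\ge d^{-3}$. Generate both binomials from the same $\nu$ uniform variables. The event that all of them fall in $(Q,P]$ shows that
$$G_P(j)-G_Q(j)\ge d^{-3\nu}\qquad(1\le j\le\nu).\tag{6}$$
Moreover,
$$G_Q(\nu-r)\le\nu^rQ^{\nu-r}\le d^{3r}e^{-\varepsilon(\nu-r)/4}P^\nu\le d^{-r}P^\nu,$$
and so
$$G_P(\nu)-G_Q(\nu-r)\ge P^\nu/2\ge d^{-3\nu}.\tag{7}$$

Each difference in (6) and (7) has an empirical version, obtained by replacing tail probabilities with fractions of rows. This version is an average of $m$ i.i.d. variables in $[-1,1]$. By Chebyshev's inequality, all $\nu+1$ empirical differences are positive except with probability at most $(\nu+1)d^{6\nu}/m\le1/d$.

On this event, the empirical version of (6) gives $U_i\ge V_i$ for all $i$. Now let $i$ be the number of rows whose positive count equals $\nu$. The empirical version of (7) gives $i\ge1$, $U_i=\nu$ and $V_i<\nu-r$. Hence $w_a=1$, which is optimal. The clear coordinates thus contribute at most $2/d$ in expectation, and the total is at most $4/d+\varepsilon/2\le\varepsilon$. ∎

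**Remark 4.** Averaging $\mathbf w$ over the choice of positions makes this algorithm deterministic and symmetric. Both guarantees survive, because the hinge loss is affine on $[-1,1]$. Since $\nu<n$, uniform $\nu$-subsets of a row before and after a removal can be coupled to differ in at most one element. So Zhang's condition holds with $\tau\le m\gamma$.

**Remark 5.** If only one of the $mn$ examples may change, then $mn=\tilde O(d/(\varepsilon\gamma)+d/\varepsilon^2)$ suffices (Dagan and Feldman 2020). The superpolynomial cost in Theorem 4 therefore comes from perturbing all tasks at once.

## Applications to Regularized Multi-Task Algorithms

### Learning with an Arbitrary Regularizer

Call an algorithm *regularized* if it always returns a minimizer, with finite objective value, of
$$R_{\mathcal S}(\mathbf f)+g(\mathbf f),\tag{8}$$
where $g:\mathcal F^m\to\mathbb R\cup\{+\infty\}$ does not depend on the data. No convexity is assumed, and $g$ may depend on $m$ and $n$. This covers the task covariance, trace norm and composite regularizers of Zhang (2015), as well as hard constraints.

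**Theorem 5.** *On a dilutable problem, every regularized, $\varepsilon$-accurate, $\gamma$-stable algorithm satisfies*
$$\varepsilon_n^*\le3(\varepsilon+\gamma).$$
*This excess risk is achieved by giving the same $n$ examples to all $m$ tasks and returning a uniformly random component of the output.*

*Proof.* Fix $D\in\mathcal P$ and let $D'=\frac13D+\frac23D_0$. Let $\mathcal S$ consist of $m$ copies of one row drawn from $D^n$. Independently, let $\mathcal S'$ have i.i.d. entries from $D'$. Write $\mathbf f=\mathcal A_{\mathcal S}$ and $\mathbf f'=\mathcal A_{\mathcal S'}$.

Adding the two optimality inequalities for (8) cancels $g$:
$$R_{\mathcal S}(\mathbf f)+R_{\mathcal S'}(\mathbf f')\le R_{\mathcal S}(\mathbf f')+R_{\mathcal S'}(\mathbf f).$$
Both arrays have i.i.d. columns, so (1) applies to each term on the left. In each term on the right, the predictors are independent of the sample. Taking expectations gives
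$$\mathbb ER_D(\mathbf f)+\mathbb ER_{D'}(\mathbf f')-2\gamma\le\mathbb ER_D(\mathbf f')+\mathbb ER_{D'}(\mathbf f).$$
Since $R_{D'}-\frac13R_D$ is constant, this says that $\mathbb ER_D(\mathbf f)\le\mathbb ER_D(\mathbf f')+3\gamma$. Accuracy under $D'$ gives $\mathbb ER_D(\mathbf f')\le R_D^*+3\varepsilon$. ∎

**Remark 6.** Consider noise-free classification with $d=2n$. By (3) and Theorem 5, every regularized algorithm has $\varepsilon+\gamma\ge1/6$, however many tasks there are. The algorithm in Corollary 1(b) has $\varepsilon+\gamma\to0$ as $m,n\to\infty$. On these problems, accuracy and stability can vanish together, but not through regularization.

### Learning with the Squared Trace Norm

Theorem 7 of Zhang (2015) concerns the objective
$$\frac1n\sum_{i,j}l(\mathbf w_i,z_j^i)+\frac\alpha2\|\mathbf W\|_*^2+\frac\beta2\|\mathbf W\|_F^2.$$
For a $\sigma$-admissible loss and inputs of norm at most $\kappa$, it asserts that $\tau\le2\kappa^2\sigma^2m/((\alpha+\beta)n)$. Remark 10 there concludes that the algorithm is stable even when $\beta=0$.

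**Theorem 6.** *Take the hinge loss, $m=d=2$, $\kappa^2=2$, $\alpha=2$, $\beta=0$ and $n\ge3$. Under every tie-breaking rule, $\tau\ge1-1/n$. The asserted bound, which equals $4/n$, therefore fails for $n\ge6$.*

*Proof.* Let $\mathbf x^1=(1,1)^T$ and $\mathbf x^2=(1,-1)^T$. Task $i$ has $n-1$ copies of $(\mathbf x^i,+1)$ and one copy of $(\mathbf x^i,-1)$. Put $u_i=\mathbf w_i^T\mathbf x^i$. The vectors $\mathbf x^i/\sqrt2$ are orthonormal, so $\|\mathbf W\|_*\ge(|u_1|+|u_2|)/\sqrt2$, with equality when $\mathbf w_i=u_i\mathbf x^i/2$.

Remove the negative example from task 1 and a positive example from task 2. Using $v_+\ge v$, the objective is at least a constant plus
$$-a_1u_1-a_2u_2+\tfrac12(|u_1|+|u_2|)^2,\qquad a_1=\frac{n-1}n,\quad a_2=\frac{n-3}n.$$
This bound is attained for each $(u_1,u_2)\in[-1,1]^2$. Since $0\le a_2<a_1\le1$, its unique minimizer is $(a_1,0)$. Every minimizer of the objective therefore has $(u_1,u_2)=(a_1,0)$. The opposite removal gives $(0,a_1)$.

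At the test points $(\mathbf x^1,+1)$ and $(\mathbf x^2,-1)$, the two summed losses are $2-a_1$ and $2+a_1$. Both lie within $\tau$ of the summed loss before removal, so $\tau\ge a_1$.

If the empirical loss is renormalized by $n-1$ after removal, the same proof applies with $a_1=1$ and $a_2=(n-3)/(n-1)$. ∎

**Remark 7.** This refutes the stability claim only. It does not affect generalization bounds for the trace norm obtained by other methods.

## Related Works

For a given single-task stability coefficient, the generalization gap was bounded with increasing precision by Feldman and Vondrák (2019), Bousquet, Klochkov, and Zhivotovskiy (2020), and Nguyen-Cung and Nguyen (2026). Liu and Lu (2020) and Dewasurendra (2026) proved lower bounds on the gap. Our question is how small the multi-task coefficient of an accurate algorithm can be, and these results do not answer it.

The closest trade-off is that of Dagan and Feldman (2020), who show that stable realizable learning of a class of VC dimension $d$ needs $\Omega(d/(\varepsilon\gamma))$ examples. The lower bound in Theorem 3 reduces to this order when $m=1$. Chakraborty, Luo, and Barber (2026) study such trade-offs in statistical estimation. We know of no earlier result that determines the dependence on the number of tasks.

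Wang et al. (2018) obtain the pooled rate $1/\sqrt{mn}$ in expectation for graph regularization by perturbing one example at a time. Liu et al. (2017) also use stability with respect to an individual task. Theorem 5 shows that, on dilutable problems, Zhang's definition cannot certify such a gain for any regularizer. The impossibility results of Hanneke and Kpotufe (2020) and Hanneke and Xu (2026) concern adaptation to tasks with different distributions, whereas ours hold for tasks known to be identical.

Several ingredients of our proofs are known. Running a learner on resamples of an empirical distribution is used for privacy lower bounds by Bassily et al. (2019). That a stable approximate empirical minimizer learns is central to Shalev-Shwartz et al. (2010). The quantity $\ln m/\ln\ln m$ is the classical maximum load in hashing (Gonnet 1981).

## Conclusion

On hereditary problems, multi-task uniform stability can certify a pooling gain of order $\min\{n,\ln m/\ln\ln m\}$ and no more. For regularized algorithms on dilutable problems, it can certify at most a factor of 3. Recovering the full benefit of pooling from bounds of this kind therefore requires a different notion of stability.

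Our examples attaining the largest gain are either realizable or use predictors outside the benchmark class. The largest gain for proper learning under all distributions remains open.
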